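# Smoothing Operators of Loss κ Encode Satisfiability on Θ(d/κ²) Variables, and Bend, Mix and Release Needs No More

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Bend, Mix and Release* (BMR) operator of Scaman, Dos Santos, Barlier and Colin spends computation to lower the $\sqrt d$ error factor of randomized smoothing. We ask whether another operator can do so more cheaply when the objective is a Lipschitz, possibly non-convex, ReLU network with known weights. We show that the gradients of *any* smoothing operator with error factor $\kappa$ decide the satisfiability of circuits with $\Omega(d/\kappa^2)$ inputs, by a randomized reduction with at most quasi-polynomial overhead. Conversely, BMR with error factor $\kappa$ can be evaluated through satisfiability queries with $O(1+d/\kappa^2)$ inputs. Thus, up to a constant factor in the error, BMR reduces to every competing operator. Under the randomized Exponential Time Hypothesis, the optimal evaluation time is $2^{\Theta(d/\kappa^2)}$ up to polynomial factors, and the best error factor in polynomial time is of order $\sqrt{d/\log d}$. BMR attains both. Here an operator depends only on the function that the network computes. Assuming indistinguishability obfuscation, we also rule out faster methods that depend on the network itself.

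## 1 Introduction

Smoothing replaces an $L$-Lipschitz objective on $\mathbb R^d$ by a function of curvature at most $L/\mu$, at the price of a uniform error $\kappa\mu L$. We call $\kappa$ the *loss*. Randomized smoothing (RS) [2] has loss $\sqrt d$ and needs one sample per gradient estimate. The Moreau envelope (ME) has constant loss and needs a global minimization. Scaman et al. [1] connected the two by BMR, which reaches every intermediate loss with increasingly expensive gradients. Their work leaves open whether this exchange of time for accuracy is a feature of BMR or of smoothing itself.

The lower bounds that we know concern black-box access. The closest is due to Kornowski and Shamir [3]. For smoothers that make $K$ queries within a radius comparable to the error, have bounded outputs and treat constant functions in a translation invariant way, it gives a loss $\Omega(\sqrt{d/\log K})$. Kornowski [4] proved an exponential lower bound for deterministic black-box smoothing. Vence-Nogueira [5] determined the number of value queries needed to sample the tilted Gaussian underlying BMR.

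These bounds say nothing about an algorithm that reads the objective, since the hidden direction of a hard instance would be visible in its weights. The distinction matters: Jordan et al. [6] used access to a ReLU network to bypass a black-box impossibility result for deterministic smoothing.

This work identifies the cost of smoothing an explicit network along the whole range between RS and ME (see Table 1). A loss $\kappa$ corresponds to an exhaustive search over $\Theta(d/\kappa^2)$ bits. Every operator of that loss can perform such a search, and such a search is enough to evaluate BMR. Both reductions are unconditional. They imply that a subexponential algorithm for one operator, at one loss $o(\sqrt{d/\log d})$, would give subexponential algorithms for BMR at all such losses.

Table 1: Time needed to estimate a gradient for a Lipschitz ReLU network, with input length $M$. The last row assumes the randomized Exponential Time Hypothesis and an admissible $\kappa=o(\sqrt{d/\log d})$ (Section 3.2).

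| Operator | Loss | Time |
|---|---|---|
| Randomized smoothing | $\sqrt d$ | $\mathrm{poly}(M)$ |
| BMR | $\kappa\ge1$ | $2^{O(d/\kappa^2)}\,\mathrm{poly}(M)$ |
| Any operator (this work) | $\kappa$ | not $2^{c'd/\kappa^2}\,\mathrm{poly}(M)$, for a constant $c'>0$ |

Section 2 presents the two reductions, and Section 3 derives their consequences for running time. All proofs are in the supplementary material.

## 2 Smoothing and satisfiability

We first fix the computational model, then give the reduction in each direction.

### 2.1 Notation and standard definitions

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|z\|_0$ for the number of non-zero entries of $z$, and $\log$ for the binary logarithm. By rescaling, we take $L=\mu=1$. A *network* is a feed-forward ReLU network with rational weights and one output.

**Definition 1** (Smoothing operator). A smoothing operator $\mathcal S$ of loss $\kappa$ assigns to each 1-Lipschitz $f:\mathbb R^d\to\mathbb R$ a function $\mathcal Sf$ and a vector field $\nabla\mathcal Sf$ such that, for all $x,y$,

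$$|\mathcal Sf(x)-f(x)|\le\kappa,\qquad \mathcal Sf(y)\le \mathcal Sf(x)+\langle\nabla\mathcal Sf(x),y-x\rangle+\tfrac12\|y-x\|^2.\tag{1}$$

The second inequality is the upper-smoothness of [1]. It holds in particular when the gradient is 1-Lipschitz. We require no locality, linearity or equivariance.

**Definition 2** (Evaluator). An evaluator for $\mathcal S$ is a randomized algorithm that receives a network, promised to compute a 1-Lipschitz function $f$, and a rational point $x$. It returns $\hat g$ with

$$\|\hat g\|\le d\qquad\text{and}\qquad\|\mathbb E\hat g-\nabla\mathcal Sf(x)\|\le\delta_0:=10^{-4}.$$

The bit length of its input is denoted by $M\ge d$.

An evaluator may use the weights in any way. If the promise fails, we stop it at its time bound and replace a missing or oversized output by $0$.

BMR is $f_{\gamma,\alpha}(x)=-\alpha^{-1}\ln\mathbb E\,e^{-\alpha f(x+\gamma X)}$, where $X\sim\mathcal N(0,I)$. For an integer $\ell\ge1$, let $\mathrm{BMR}_\ell$ be the choice $\alpha=\ell$, $\gamma=\ell^{-1/2}$. By [1, Propositions 3 and 4, Lemma 1], it is a smoothing operator of loss $\frac12+\sqrt{d/\ell}$, and

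$$\nabla f_{\gamma,\alpha}(x)=\frac{\mathbb E[W\,\nabla f(x+\gamma X)]}{\mathbb E[W]},\qquad W=e^{-\alpha f(x+\gamma X)}.\tag{2}$$

In particular, $\ell=\lceil4d/\kappa^2\rceil$ gives loss $\kappa$ for any $\kappa\ge1$.

### 2.2 Every smoothing operator decides satisfiability

**Theorem 1** (From satisfiability to smoothing). *There are an absolute constant $c>0$ and a randomized algorithm with the following property. Let $d,k,\kappa$ be positive integers with $k\le cd/\kappa^2$, and set*

$$H=\min\Big\{2^{\sqrt{k\log(2\kappa)}},\ k^{\log(2\kappa)}\Big\}.$$

*Given these integers, a Boolean circuit $\varphi$ with $k$ inputs and an evaluator for any smoothing operator of loss $\kappa$ on $\mathbb R^d$, the algorithm decides whether $\varphi$ is satisfiable, with error probability at most $1/3$. It calls the evaluator $d^{O(1)}$ times. Its remaining running time, and hence the size of each network it submits, is $(|\varphi|\,d\,H)^{O(1)}$.*

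The proof starts from the staircase idea of [3]. A function climbs $\Theta(\kappa)$ short steps in a direction $w$, so Eq. (1) forces the smoothed gradients to correlate with $w$. We let $w$ encode a satisfying assignment.

The difficulty is to write down such a network without knowing $w$. We measure progress along the staircase by a trimmed mean, which ignores any perturbation that misses most of the support of $w$. Seen from any one step, each input is then of one of three kinds. It is far enough away that the function vanishes, or its value does not involve $w$, or it reveals the assignment through list decoding. This yields one network for each step, and all of them compute the same function.

Encoding witnesses by list-decodable codes is an idea used by Kumar and Sivakumar [7]. Arguments based on equivalent programs are standard in the theory of obfuscation [8]. To lose only a constant factor in $d/\kappa^2$, we need the support of $w$ to have size $O(k)$. The next two lemmas provide this. The first uses the folded Reed–Solomon decoder of Guruswami and Rudra [9], whose analysis we include because our lists are not of constant size.

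**Lemma 1** (List recovery). *Let $n\ge2^{14}$ and $k\ge\log n$ be integers, and $H_0=\min\{2^{\sqrt{k\log n}},k^{\log n}\}$. There is a code $y:\{0,1\}^k\to(\{0,1\}^b)^B$ with $15\mid B$, $2^b\le H_0^{O(1)}$ and $Bb\le C_0k$, where $C_0$ is an absolute constant, for which the following tasks take deterministic time $H_0^{O(1)}$:*

1. *Compute $y(\sigma)$ from $\sigma$.*
2. *Given sets $\mathcal L_1,\dots,\mathcal L_B$ of size at most $n$, list every $\sigma$ such that $y_i(\sigma)\in\mathcal L_i$ for at least $B/15$ indices $i$.*

**Lemma 2** (Sparse encoding). *Let $q\ge2^{14}$, $n=3q$ and $k\ge\log n$. There is a multiple $s$ of $3$, with $30\le s\le2C_0k$, and a randomized construction of an encoder $\sigma\mapsto A_\sigma\subseteq[sq]$ with $|A_\sigma|=s$, together with a decoder. With probability at least $1/2$, for every $J\subseteq[sq]$ with $|J|<2^{-13}sq$, the decoder lists every $\sigma\in\{0,1\}^k$ with $|J\cap A_\sigma|>s/3$. Construction, encoding and decoding take time $(qH_0)^{O(1)}$, and the last two are deterministic.*

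An arbitrary operator need not be continuous in $f$, so our networks must agree exactly. We use the classical Lovász–Kuhn interpolation of a function on the integer grid.

**Lemma 3** (Exact interpolation). *Let a Boolean circuit compute $F:\{-R,\dots,R\}^d\to\mathbb N$, where $|F(z)-F(z')|\le\sum_ia_i|z_i-z'_i|$. Extend $F$ to $\mathbb Z^d$ by clipping each coordinate to $[-R,R]$. Then*

$$\bar F(x)=\int_0^1F(\lfloor x+\theta\mathbf 1\rfloor)\,d\theta$$

*is $\|a\|$-Lipschitz and equals $F$ on $\mathbb Z^d$. A network computing $\bar F$ exactly on $\mathbb R^d$ can be built in time polynomial in $d$, $R$ and the size of the circuit.*

### 2.3 Satisfiability evaluates BMR

The estimator of [1] averages over all its samples. To make use of a satisfiability solver, Alg. 1 describes the samples implicitly and retrieves only a few of them. This is priority sampling [10] with pairwise independent randomness, as studied by Thorup [11].

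---
**Algorithm 1** BMR gradient by search

**Input:** network $f$, point $x$, integers $\ell,k,N$.

1. Draw a random affine map over $\mathbb F_2$ that assigns a seed to each $j\in\{0,1\}^k$.
2. Let the seed of $j$ define independent $X_j\sim\mathcal N(0,I)$ and $E_j\sim\mathrm{Exp}(1)$, to finite precision.
3. Find the $N$ indices with the largest priorities $E_j-\ell f(x+X_j/\sqrt\ell)$.
4. **Return** the average of $\nabla f(x+X_j/\sqrt\ell)$ over these indices, or $0$ if its norm exceeds $1$.

---

**Theorem 2** (From BMR to satisfiability). *Let $\delta\in(0,1)$. For suitable $N=O(\delta^{-2})$ and $k\le3\ell+O(\log(2/\delta))$, the output of Alg. 1 on a 1-Lipschitz network satisfies*

$$\mathbb E\|\hat g-\nabla\mathrm{BMR}_\ell f(x)\|\le\delta.$$

*The algorithm runs in time $\mathrm{poly}(M,\ell,1/\delta)$ with an oracle for the satisfiability of circuits with $k$ inputs.*

## 3 Application to the trade-off between time and error

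We now combine the two theorems, first without any assumption and then under standard hypotheses.

### 3.1 BMR reduces to every operator

**Proposition 1.** *Let $\mathcal S$ be a smoothing operator of integer loss $\kappa\ge1$ on $\mathbb R^d$. For some $\ell$ such that $\mathrm{BMR}_\ell$ has loss $O(\kappa)$, there is an evaluator for $\mathrm{BMR}_\ell$ that makes $\mathrm{poly}(M)$ calls to an evaluator for $\mathcal S$ and takes additional time $\mathrm{poly}(M)\,d^{O(\log(2\kappa))}$.*

### 3.2 Optimal running time

We call a function $\kappa(d)$ with positive integer values *admissible* if it is non-decreasing, computable in time $\mathrm{poly}(d)$, and $o(\sqrt{d/\log d})$. A task is *subexponential in a parameter $p$* if there is an $a$ such that, for every $\varepsilon>0$, a randomized algorithm performs it in time $O(2^{\varepsilon p}M^a)$ on inputs of length $M$.

**Proposition 2** (Equivalence). *For every admissible $\kappa$, the following are equivalent:*

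1. *Evaluating some smoothing operator of loss $\kappa(d)$ is subexponential in $d/\kappa^2$.*
2. *Evaluating $\mathrm{BMR}_\ell$ with $\ell=\lceil4d/\kappa^2\rceil$ is subexponential in $d/\kappa^2$.*
3. *Circuit satisfiability is subexponential in the number of inputs.*

The third statement does not involve $\kappa$, so the first two hold either at every admissible loss or at none.

The *randomized Exponential Time Hypothesis* (rETH), the randomized form of the hypothesis of [12], states that for some $\varepsilon_0>0$ no bounded-error algorithm solves 3SAT on $k$ variables in time $O(2^{\varepsilon_0k})$.

**Proposition 3** (Optimality of BMR). *For every $\kappa\ge1$, BMR reaches loss $\kappa$ with an evaluator of running time $2^{O(d/\kappa^2)}\mathrm{poly}(M)$. In particular, it reaches loss $O(\sqrt{d/\log d})$ in polynomial time. Under rETH:*

1. *There is $c'>0$ such that, for every admissible $\kappa$, no smoothing operator of loss $\kappa(d)$ has an evaluator of running time $2^{c'd/\kappa^2}\mathrm{poly}(M)$. This holds already for networks of size $d^{O(\log(2\kappa))}$.*
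2. *No smoothing operator of loss $o(\sqrt{d/\log d})$ has a polynomial-time evaluator.*

### 3.3 Methods that depend on the representation

Some methods, such as smoothing each activation function [6], give different results on two networks that compute the same function. A *network-dependent smoother* assigns a pair satisfying Eq. (1) to each 1-Lipschitz network.

An *indistinguishability obfuscator* [8] is a randomized polynomial-time algorithm that turns a circuit and a parameter $1^\lambda$ into an equivalent circuit. For any two equivalent circuits of the same size $\mathrm{poly}(\lambda)$, circuits of size $\mathrm{poly}(\lambda)$ distinguish their obfuscations only with advantage $\lambda^{-\omega(1)}$.

**Proposition 4.** *If an indistinguishability obfuscator exists, then Proposition 2 and item 2 of Proposition 3 remain true with network-dependent smoothers in place of smoothing operators.*

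## 4 Conclusion

For explicit Lipschitz networks, the trade-off of BMR is that of exhaustive search. Under rETH, no operator improves its time exponent by more than a constant factor.

The results have three limits. The constants are far from sharp. The hard functions are non-convex, so the bounds do not apply to operators designed only for convex objectives. Finally, the hard networks are deep, and their Lipschitz constant is a promise rather than a product of layer norms. Restricted architectures may admit better smoothing.

## Broader Impact

This work is theoretical. It indicates that substantially faster smoothing must use more structure than Lipschitz continuity and access to the weights.

## References

[1] K. Scaman, L. Dos Santos, M. Barlier, I. Colin. A simple and efficient smoothing method for faster optimization and local exploration. NeurIPS, 2020.

[2] J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim., 2012.

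[3] G. Kornowski, O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763.

[4] G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837.

[5] R. Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.

[6] M. Jordan, G. Kornowski, T. Lin, O. Shamir, M. Zampetakis. Deterministic nonsmooth nonconvex optimization. arXiv:2302.08300.

[7] R. Kumar, D. Sivakumar. Proofs, codes, and polynomial-time reducibilities. CCC, 1999.

[8] B. Barak, O. Goldreich, R. Impagliazzo, S. Rudich, A. Sahai, S. Vadhan, K. Yang. On the (im)possibility of obfuscating programs. J. ACM, 2012.

[9] V. Guruswami, A. Rudra. Explicit codes achieving list decoding capacity. IEEE Trans. Inf. Theory, 2008.

[10] N. Duffield, C. Lund, M. Thorup. Priority sampling for estimation of arbitrary subset sums. J. ACM, 2007.

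[11] M. Thorup. Bottom-k and priority sampling, set similarity and subset sums with minimal independence. STOC, 2013.

[12] R. Impagliazzo, R. Paturi. On the complexity of k-SAT. J. Comput. Syst. Sci., 2001.

[13] E. Berlekamp. Factoring polynomials over large finite fields. Math. Comp., 1970.

[14] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. Theor. Comput. Sci., 1986.

[15] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC, 1989.

# Supplementary Material

**Proof of Lemma 1.** We give one code for each term in the minimum defining $H_0$.

*Case 1: $H_0=2^{\sqrt{k\log n}}$.* Let $b=\lceil\sqrt{k\log n}\rceil$, $m=\lceil k/b\rceil$ and $B=15m$. Then $14\le b\le k$ and $m\le2k/b\le2b$, so $Bb\le30k$ and $B\le2^b$. View $\sigma$ as a polynomial of degree less than $m$ over $\mathbb F_{2^b}$, and evaluate it at $B$ distinct points.

To decode, try every set of $m$ positions and every choice of list entries at these positions, and interpolate. There are at most $2^Bn^m\le n^{3m}=H_0^{O(1)}$ trials.

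*Case 2: $k^{\log n}<2^{\sqrt{k\log n}}$.* Here $k>\log n\,\log^2k$. Set

$$p=\lceil\log n\rceil,\quad \nu=\lceil\log k\rceil+10,\quad Q=2^\nu,\quad m=\lceil k/(p\nu)\rceil,\quad N=mp,\quad B=240m.$$

Let $\zeta$ generate $\mathbb F_Q^*$. View $\sigma$ as a polynomial $P$ of degree less than $N$ over $\mathbb F_Q$. Evaluate it at $\zeta^0,\dots,\zeta^{2pB-1}$. These points are distinct because $2pB=480N\le960k<Q$. Group the values into $B$ consecutive blocks of length $2p$. Then $b=2p\nu$, $Bb\le480(k+p\nu)=O(k)$ and $2^b=k^{O(\log n)}$.

A list entry proposes a point

$$\big(x,P(x),P(\zeta x),\dots,P(\zeta^{p-1}x)\big)\in\mathbb F_Q^{p+1}$$

for each of the first $p$ evaluation points $x$ of its block. There are at most $Bpn=240Nn$ proposed points.

Find a non-zero polynomial $G(X,Y_0,\dots,Y_{p-1})$ that vanishes with multiplicity $p$ at all of them, with degree less than $8pN$ in $X$ and total degree at most $8p$ in the $Y_j$. The number of linear conditions is at most $240Nn\binom{2p}{p+1}\le240N8^p$. The number of coefficients is $8pN\binom{9p}{p}\ge8pN9^p$, which is larger since $p\ge14$. So $G$ exists.

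Suppose that $P$ agrees with the lists on $B/15=16m$ blocks. Then $G(X,P(X),\dots,P(\zeta^{p-1}X))$ has degree less than $16pN$ and at least $16N$ zeros of multiplicity at least $p$. It is therefore zero.

The polynomial $X^{Q-1}-\zeta$ is irreducible over $\mathbb F_Q$ [9], and $P(\zeta X)\equiv P(X)^Q$ modulo this polynomial. Divide $G$ by the largest possible power of $X^{Q-1}-\zeta$, and reduce its coefficients to the field $\mathbb F_Q[X]/(X^{Q-1}-\zeta)$. This gives $\bar G\ne0$ such that $P$ is a root of $\bar G(Y,Y^Q,\dots,Y^{Q^{p-1}})$. Since $8p<Q$, this univariate polynomial is non-zero and has degree less than $Q^p$. In characteristic two, its roots can be found deterministically in time $Q^{O(p)}=H_0^{O(1)}$ [13]. ∎

**Proof of Lemma 2.** Take the code of Lemma 1, and let $D=2b$ and $s=BD$. Draw $\Gamma_j(y)\in[q]$ independently and uniformly for $j\in[D]$ and $y\in\{0,1\}^b$. Identify $[sq]$ with $[B]\times[D]\times[q]$, and set

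$$A_\sigma=\big\{(i,j,\Gamma_j(y_i(\sigma))):\ i\in[B],\ j\in[D]\big\}.$$

Call $I\subseteq[D]\times[q]$ *small* if $|I|\le2^{-8}Dq$. Let $Z_y$ count the $j$ with $(j,\Gamma_j(y))\in I$, and call $y$ *heavy* for $I$ if $Z_y\ge D/4$. For a fixed small $I$, the AM–GM inequality gives

$$\mathbb E\,2^{8Z_y}\le(1+255/256)^D\le2^D.$$

So each $y$ is heavy with probability at most $2^{-D}$, independently of the others. The probability that some small set has $3q$ heavy symbols is at most $2^{Dq}(2^b2^{-D})^{3q}=2^{-bq}\le1/2$. Assume that this does not happen.

Given $J$, let $J_i\subseteq[D]\times[q]$ be its $i$-th slice. Let $\mathcal L_i$ be the set of heavy symbols for $J_i$ if this slice is small, and the empty set otherwise. Compute these sets by enumeration and apply Lemma 1.

Since $|J|<2^{-13}sq$, fewer than $B/32$ slices are not small. If $|J\cap A_\sigma|>s/3$, then $y_i(\sigma)$ is heavy for $J_i$ at more than $B/9$ indices, because $\frac19+\frac89\cdot\frac14=\frac13$. As $\frac19-\frac1{32}>\frac1{15}$, the decoder lists $\sigma$. ∎

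**Proof of Lemma 3.** Agreement on $\mathbb Z^d$ is immediate. For real $x_i,x_i'$ we have $\int_0^1|\lfloor x_i+\theta\rfloor-\lfloor x_i'+\theta\rfloor|\,d\theta=|x_i-x_i'|$. Hence

$$|\bar F(x)-\bar F(x')|\le\sum_ia_i|x_i-x_i'|\le\|a\|\,\|x-x'\|.$$

At polynomial cost, we may assume that the circuit reads the bits $\mathbb 1\{z_i\ge n\}$ for $-R<n\le R$, uses AND and NOT gates, and outputs $F(z)$ in binary. For $\theta\in(0,1)$ and $z=\lfloor x+\theta\mathbf 1\rfloor$, the bit $(i,n)$ equals $\mathbb 1\{\theta\ge\theta_{i,n}\}$, where $\theta_{i,n}$ is $n-x_i$ clipped to $[0,1]$.

Networks compute minima and maxima exactly, so a network can sort the numbers $\theta_{i,n}$ together with $0$ and $1$. Let $\theta^-\le\theta^+$ be consecutive sorted values and $\lambda=\theta^+-\theta^-$. All input bits are constant on $(\theta^-,\theta^+)$, and $\lambda$ times the bit $(i,n)$ equals

$$\min\{\lambda,\max\{0,\theta^+-\theta_{i,n}\}\}.$$

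Run a copy of the circuit on these scaled bits, using the minimum for AND and $\beta\mapsto\lambda-\beta$ for NOT. Every wire carries $\lambda$ times its Boolean value, and carries $0$ if $\lambda=0$. A linear combination of the output wires is thus the integral over $(\theta^-,\theta^+)$. Summing over consecutive pairs gives $\bar F(x)$. ∎

**Proof of Theorem 1.** We use two classical results.

* *Isolation* [14]. In randomized polynomial time, one can add constraints to a circuit with $k$ inputs so that a satisfiable circuit is left with exactly one solution with probability $\Omega(1/k)$.
* *Goldreich–Levin* [15]. Let a randomized procedure $\mathcal R:\{0,1\}^k\to[-1,1]$ satisfy $\mathbb E[(-1)^{\langle\omega,\sigma\rangle}\mathcal R(\omega)]\ge\xi$ for uniform $\omega$. With $\mathrm{poly}(k/\xi)$ time and calls to $\mathcal R$, one can produce a list that contains $\sigma$ with probability at least $1/2$.

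The algorithm answers "satisfiable" only after checking a solution. By isolation and $O(k)$ repetitions, it is enough to find the solution $\sigma$ with constant probability when it is unique. Set

$$\eta=\frac1{1600},\qquad T=\frac{4\kappa}{\eta^2},\qquad q=2^{14}T^2,\qquad c=\frac{\eta^4}{2^{19}C_0}.$$

If $k<\log(3q)$, exhaustive search takes time $(|\varphi|d)^{O(1)}$. Otherwise, apply Lemma 2 and assume that its construction succeeds. We have $H_0\le H^{O(1)}$, since $\log(3q)=O(\log(2\kappa))$. The choice of $c$ gives $sq\le d$. The functions below depend only on the first $sq$ coordinates, and supports and $\|\cdot\|_0$ refer to these coordinates.

*Step 1: the staircase.* Write $A=A_\sigma$. For $\omega\in\{0,1\}^k$, let $w=(-1)^{\langle\omega,\sigma\rangle}\mathbf 1_A$. For $z\in\mathbb Z^d$, sort the $s$ numbers $(w_iz_i)_{i\in A}$, and let $\tau(z)$ be the sum of the middle $s/3$ of them. Define

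$$\rho(z)=\min_{t\in\{0,\dots,T\}}\|z-tw\|_0,\qquad F_w(z)=\max\Big\{0,\ \min\big\{T\tau(z),\ T^2s/3-\rho(z)\big\}\Big\}.$$

Then $F_w(tw)=Tts/3$ for $0\le t\le T$.

Changing one coordinate by $1$ changes $\rho$ by at most $1$. It changes $\tau$ by at most $1$, and only if that coordinate is in $A$. So $F_w$ satisfies the inequality of Lemma 3 with $a_i=T$ on $A$, $a_i=1$ on the rest of $[sq]$, and $a_i=0$ elsewhere.

Let $r=\lceil\sqrt s\rceil$, so that $s\le r^2\le2s$. Then

$$\|a\|\le\sqrt{sT^2+sq}\le\Lambda:=129\,Tr.$$

*Step 2: a circuit that does not contain $\sigma$.* Given $\omega$, $t\in\{0,\dots,T\}$ and $u\in\mathbb Z^d$, let $C_{\omega,t,u}$ act as follows on an input $z$. Write $J$ for the support of $z-u$.

1. If $|J|\ge2T^2s$, output $0$.
2. Otherwise, run the decoder on $J$ and test each candidate in $\varphi$. If one is a solution, compute $w$ from it and output $F_w(z-u+tw)$.
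3. Otherwise, output $\max\{0,\min\{Tts/3,\ T^2s/3-|J|\}\}$.

We claim that, for every $z$,

$$C_{\omega,t,u}(z)=F_w(z-v),\qquad\text{where } v=u-tw.\tag{3}$$

Indeed, $z-v=tw+(z-u)$. In the first case, $\rho(z-v)\ge|J|-s\ge T^2s$, so both sides vanish. In the second case, the solution found is $\sigma$, by uniqueness.

In the third case, $|J|<2T^2s=2^{-13}sq$ and $\sigma$ was not listed. By Lemma 2, $|J\cap A|\le s/3$. Hence at most $s/3$ of the numbers $w_i(z-v)_i$, $i\in A$, differ from $t$, which gives $\tau(z-v)=ts/3$. For $t'\ne t$, the vector $z-v-t'w$ has at least $2s/3$ non-zero entries in $A$, and it agrees with $z-u$ outside $A$. The minimum defining $\rho(z-v)$ is therefore attained at $t$ and equals $|J|$. This proves Eq. (3).

*Step 3: the queries.* Let $h=\eta/r$ and $U=8dsT/\eta$. Apply Lemma 3 to $C_{\omega,t,u}$ with $R=2U$, and rescale the resulting network so that it computes

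$$x\mapsto\frac h\Lambda\,\bar C_{\omega,t,u}(x/h).$$

This function is 1-Lipschitz. By Eq. (3), it depends only on $(w,v)$, and we call it $f_{w,v}$. Let $\hat g(\omega,t,u)$ be the output of the evaluator on this network at the point $hu$. The query is built without knowledge of $\sigma$, in time $(|\varphi|dH)^{O(1)}$.

*Step 4: the gradients correlate with $w$.* Fix $\omega$ and $v\in[U]^d$. Let $f=f_{w,v}$ and $x_t=h(v+tw)$ for $0\le t\le T$. All the points $v+tw$ lie in the box of Lemma 3. We have $\|hw\|\le\eta$ and

$$f(x_{t+1})-f(x_t)=\frac{hTs}{3\Lambda}=\frac{\eta s}{387r^2}\ge\frac{\eta}{774}\ge2\eta^2.$$

Summing Eq. (1) along the path gives

$$2\eta^2T-2\kappa\le\mathcal Sf(x_T)-\mathcal Sf(x_0)\le\sum_{t=0}^{T-1}\langle\nabla\mathcal Sf(x_t),hw\rangle+\frac{\eta^2T}2.$$

Since $2\kappa=\eta^2T/2$, the inner products have average at least $\eta^2$.

The query $(\omega,t,v+tw)$ asks for $\nabla\mathcal Sf(x_t)$, and the bias of its answer is at most $\delta_0\le\eta/2$. Thus, for independent uniform $\omega$, $t\in\{0,\dots,T-1\}$ and $v\in[U]^d$,

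$$\mathbb E\langle\hat g(\omega,t,v+tw),hw\rangle\ge\eta^2/2.\tag{4}$$

*Step 5: recovering $\sigma$.* Given $\omega$ and $t$, the law of $v+tw$ is within total variation $sT/U$ of the uniform law on $[U]^d$. The inner product in Eq. (4) is at most $d\eta$ in absolute value. Replacing $v+tw$ by a uniform $u\in[U]^d$ therefore changes the expectation by at most $2d\eta sT/U=\eta^2/4$. It follows that

$$h\sum_{i\in A}\mathbb E\big[(-1)^{\langle\omega,\sigma\rangle}\hat g_i(\omega,t,u)\big]\ge\eta^2/4.$$

The set $A$ does not depend on $\omega$, and $hs\le\eta d$. So for some fixed coordinate $i$, the procedure $\mathcal R_i(\omega)=\hat g_i(\omega,t,u)/d$, with fresh uniform $t$ and $u$, satisfies the Goldreich–Levin hypothesis with $\xi=\eta/(4d^2)$.

Run the Goldreich–Levin algorithm for every $i\in[d]$ and test all candidates in $\varphi$. This makes $d^{O(1)}$ calls and finds $\sigma$ with probability at least $1/2$. ∎

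**Proof of Theorem 2.** Let $N=\lceil64/\delta^2\rceil$, and let $K=2^k$ be the smallest power of two with $K\ge8Ne^{2\ell}/\delta$. Then $k\le3\ell+O(\log(2/\delta))$.

First suppose that the pairs $(X_j,E_j)$ have their exact laws and are pairwise independent. The logarithm of the weight $W$ in Eq. (2) is a $\sqrt\ell$-Lipschitz function of $X$. Gaussian concentration and Jensen's inequality give

$$\mathbb EW^2\le e^{2\mathbb E\ln W+2\ell}\le e^{2\ell}(\mathbb EW)^2.$$

Let $g$ be the gradient in Eq. (2), let $G_j=\nabla f(x+X_j/\sqrt\ell)$, and let $W_j$ be the weight of sample $j$. Set $\theta=K\,\mathbb EW/N$, and let $I$ be the set of indices of priority at least $\ln\theta$. Then $\mathbb P(j\in I\mid X_j)=\min\{1,W_j/\theta\}$. Since $0\le y-\min\{1,y\}\le y^2$ for $y\ge0$, both

$$\Big\|\mathbb E\sum_{j\in I}G_j-Ng\Big\|\qquad\text{and}\qquad\big|\mathbb E|I|-N\big|$$

are at most $K\,\mathbb EW^2/\theta^2\le N^2e^{2\ell}/K$. By pairwise independence and $\|G_j\|\le1$, both $\sum_{j\in I}G_j$ and $|I|$ have variance at most $\mathbb E|I|\le N$.

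The set of the $N$ indices of largest priority either contains $I$ or is contained in it. Hence $\|N\hat g-\sum_{j\in I}G_j\|\le\big||I|-N\big|$, and

$$\mathbb E\|\hat g-g\|\le2\Big(\frac1{\sqrt N}+\frac{Ne^{2\ell}}K\Big)\le\frac\delta2.$$

We now account for finite precision. A uniformly random affine map over $\mathbb F_2$ gives pairwise independent uniform seeds. Use each seed as the leading bits of uniform variables, and transform these into Gaussian and exponential variables. Appending independent bits couples the rounded samples with exact, pairwise independent ones.

Rounding changes the membership of $j$ in $I$ only if its priority is close to $\ln\theta$, and $E_j$ has density at most $1$. Rounding changes the gradient computed by backpropagation only if the sample is close to one of at most $M2^M$ hyperplanes, one for each neuron and activation pattern. With $\mathrm{poly}(M,\ell,1/\delta)$ bits, the probability of either event is at most $\delta/(4K)$ for each $j$.

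Outside an event of probability $\delta/4$, the set $I$ and all the $G_j$ are therefore unchanged, and $I$ is still nested with the selected set. On that event the error is at most $2$. The total expected error is at most $\delta$.

Finally, a circuit of polynomial size computes the rounded priority from the $k$ bits of $j$. Break ties by index. Each of the $N$ indices is then found by a binary search made of satisfiability queries on $k$ inputs. ∎

**Proof of Proposition 1.** With $\delta=\delta_0/2$, Theorem 2 uses circuits with at most $C_1\ell$ inputs, for an absolute constant $C_1$. Let $\ell=\max\{1,\lfloor cd/(C_1\kappa^2)\rfloor\}$. The loss $\frac12+\sqrt{d/\ell}$ is then $O(\kappa)$.

If $\ell=1$, answer the satisfiability queries by exhaustive search. Otherwise, answer them by Theorem 1, where $H\le d^{\log(2\kappa)}$. Repeat each query until the probability of any wrong answer is at most $\delta_0/4$. The output has norm at most $1$, and its bias is at most $\delta_0/2+2\cdot\delta_0/4=\delta_0$. ∎

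**Proof of Proposition 2.** Statement 2 implies statement 1. Statement 3 implies statement 2 by Theorem 2, with the error reduced by repetition as above.

Assume statement 1. Given a circuit with $k$ inputs, take the least $d$ with $cd/\kappa(d)^2\ge k$. Since $\kappa$ is non-decreasing,

$$\frac d{\kappa(d)^2}\le\frac{2(d-1)}{\kappa(d-1)^2}<\frac{2k}c.\tag{5}$$

Admissibility gives $\log d=o(d/\kappa^2)=o(k)$, so $dH=2^{o(k)}$. Theorem 1 then decides satisfiability in time $2^{(2\varepsilon/c+o(1))k}|\varphi|^{O(1)}$, where the exponent of $|\varphi|$ does not depend on $\varepsilon$. This is statement 3. ∎

**Proof of Proposition 3.** For the upper bound, take $\ell=\lceil4d/\kappa^2\rceil$ in Theorem 2 and answer the queries by exhaustive search.

For item 1, apply Theorem 1 to a 3SAT formula on $k$ variables, with $d$ chosen as in Eq. (5). The formula has size $\mathrm{poly}(k)$, so the networks have size $(dH)^{O(1)}$. This is at most $d^{O(\log(2\kappa))}$, and it is also $2^{o(k)}$. The total time is $2^{(2c'/c+o(1))k}$, which contradicts rETH for $c'=c\varepsilon_0/4$.

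For item 2, fix a rational $\varepsilon\in(0,1)$. Given $k$, let $d=2^{\lceil\varepsilon^2k\rceil}$ and $\kappa=\lfloor\sqrt{cd/k}\rfloor$. For large $k$, an operator of loss $o(\sqrt{d/\log d})$ has loss at most $\kappa$. Moreover $dH=2^{O(\varepsilon k)}$. With a polynomial-time evaluator, Theorem 1 solves 3SAT in time $2^{O(\varepsilon k)}$, where the implied constant does not depend on $\varepsilon$. This contradicts rETH for small $\varepsilon$. ∎

**Proof of Proposition 4.** In the proof of Theorem 1, pad all the circuits $C_{\omega,t,u}$ to a common size, and obfuscate each one before applying Lemma 3. Take $\lambda$ to be the maximum of this size and $d$. For a subexponential evaluator, also include $\lceil2^{\varepsilon d/\kappa^2}\rceil$ in the maximum. Building a query and running the evaluator then take time $\mathrm{poly}(\lambda)$.

Only Step 4 used the fact that the smoothed function depends on $f$ alone. Consider the experiment that submits the point $h(v+tw)$ together with the network built from an obfuscation of $C_{\omega,0,v}$. Once $\omega$, $v$ and the coins of the obfuscator are fixed, this network is the same for every $t$. The argument of Step 4 applies to it, so Eq. (4) holds in this experiment.

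By Eq. (3), the circuits $C_{\omega,0,v}$ and $C_{\omega,t,v+tw}$ are equivalent. Given $w$ and the query point as advice, a circuit of size $\mathrm{poly}(\lambda)$ computes $\langle\hat g,hw\rangle$ from the obfuscation. This statistic is bounded by $d\le\lambda$ in absolute value. Exchanging the two circuits therefore changes its expectation by $\lambda^{-\omega(1)}$, which is at most $\eta^2/8$ for large $k$.

Thus Eq. (4) holds for the obfuscation of $C_{\omega,t,v+tw}$ with $3\eta^2/8$ in place of $\eta^2/2$, and Step 5 applies with $\xi$ halved. The total time is $\lambda^{O(1)}$, with an exponent independent of $\varepsilon$. With the dimensions chosen in the proofs of Proposition 2 and of item 2 of Proposition 3, this is $2^{O(\varepsilon k)}|\varphi|^{O(1)}$, as required. ∎
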